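\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\per}[1]{\|#1\|_{\mathrm{per}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{On the Nearly Linear Depth Dependence of Scattering Networks under Lipschitz Deformations}
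\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines how fast the sensitivity of Mallat's wavelet scattering network to Lipschitz deformations grows with the depth $M$ and the input bandwidth $R$. With $T=\min\{M+1,\log(e+R)\}$, the best stability constant lies between constant multiples of $T/\log^6T$ and $T$. This holds in every dimension and for all standard scattering filters. It gives, up to the logarithmic factor, the blow-up rate that Nicola and Trapasso left open at the critical regularity. The analysis conjugates the network by the Koopman operator of the deformation, whose determinant factor transfers energy between scales. The main step is to construct signals for which these transfers add up coherently over almost the whole depth, in spite of the modulus nonlinearities.

\keywords{Deep learning $\cdot$ Scattering transform $\cdot$ Deformation stability $\cdot$ Koopman operator.}
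\end{abstract}

\section{Introduction}\label{sec1}
A useful representation of images or sounds should change little when its input is slightly deformed. The wavelet scattering transform \cite{Mallat} is the standard model of a deep convolutional network for which this property can be proved. Write $\mK_\tau f(x)=f(x-\tau(x))$ for the deformed signal and $S$ for the network with window size $2^J$. Mallat bounded $\|S\mK_\tau f-Sf\|$ in terms of two derivatives of $\tau$. Nicola and Trapasso \cite{NT} showed that $C^\alpha$ regularity of $\tau$ suffices for $\alpha>1$ and does not suffice for $\alpha<1$. They left open the critical case of Lipschitz or $C^1$ deformations, where scaling suggests the estimate \cite[(1.6)]{NT}
\begin{equation}\label{eq:NT}
\|S\mK_\tau f-Sf\|\le C\big(2^{-J}\|\tau\|_\infty+\|D\tau\|_\infty\big)\|f\|.
\end{equation}
They proposed to study the growth of the best constant on signals of bandwidth $R$, and bounded it by $O(R^\epsilon)$ for every $\epsilon>0$ under an energy decay hypothesis. Operators such as $\mK_\tau$ also appear in generalization theory. Building on Hashimoto et al.\ \cite{Hashimoto}, Mohammadigohari et al.\ \cite{MDNP} let each map in a network act as a linear Koopman operator on a direct sum of Sobolev spaces. A change of variables then produces a determinant factor, and on a first-order space only first derivatives of the map appear. We likewise view the deformation as a Koopman operator, acting on the $L^2$ direct sum of all channels. The determinant factor turns out to govern the answer. The \textbf{contributions} of the paper are the following.

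\begin{itemize}
\item \textbf{A Nearly Linear Lower Bound.} Our main result is that the best constant in \eqref{eq:NT} is at least $cM/\log^6M$ at depth $M$, and at least $c\log R/(\log\log R)^6$ at bandwidth $R$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}).
\item \textbf{The Sharp Exponent.} A commutator estimate gives the upper bounds $CM$ and $C\log R$ (Theorem~\ref{thm:upper}). The growth exponent is therefore exactly $1$.
\item \textbf{The Critical Signal Regularity.} At infinite depth, \eqref{eq:NT} holds with the logarithmic Sobolev norm of order $s$ in place of $\|f\|$ if $s>1$, and fails if $s<1$ (Corollary~\ref{cor:sob}).
\end{itemize}

Section~\ref{sec2} discusses earlier work and the origin of our tools. Section~\ref{sec3} fixes the notation and states the problem. Section~\ref{sec4} contains the results and their proofs, and Section~\ref{sec5} lists what remains open.

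\section{Related Works}\label{sec2}
\textbf{Deformation stability:} The bounds of \cite[Theorem 2.12]{Mallat} and \cite[Theorem 1.2]{NT} charge one commutator to each layer and involve a Hessian or a H\"older seminorm of $D\tau$. The closest result to ours is the conditional $O(R^\epsilon)$ bound of \cite[Theorem 1.3]{NT}. The instability examples of \cite{NT} concern norms weaker than $C^1$ and give no growth of the constant in \eqref{eq:NT}. Bounds inherited from the regularity of the input \cite{WB} apply to general filters, but are linear in $R$. Getter and Trapasso \cite{GT} have recently studied stability thresholds for wave-packet scattering.\\[4pt]
\noindent\textbf{Energy propagation:} The energy left in deep layers was estimated under additional conditions on the wavelet in \cite{Mallat,Waldspurger,FG}, and for general Parseval filter banks by Getter \cite{Getter}. We need a version that is logarithmic in the bandwidth, and prove it as Lemma~\ref{lem:decay}. The use of positive kernels there goes back to \cite[Lemma 2.7]{Mallat} and \cite{Waldspurger}.\\[4pt]
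\noindent\textbf{Tools from other fields:} Our upper bound uses classical methods, namely commutators with a transport field \cite{DL} and Carleson measures \cite{Stein}. The lower bound passes through a discrete model that is essentially Haar scattering \cite{CCM}. It was guided by quantum metrology, where entangled states make $N$ small rotations add up to order $N$ instead of $\sqrt N$ \cite{GLM}. Here the modulus forces the state to be nonnegative in $N+1$ different bases. We meet this constraint using the dyadic noise of the binary tree mechanism from differential privacy \cite{DNPR,CSS}.

\section{Preliminaries}\label{sec3}
\subsection{Notation}
Input signals are real. The symbol $\|\cdot\|$ denotes the norm of an $L^2$ space, of a direct sum of such spaces, or of an operator between them. By $\ip{\cdot}{\cdot}$ we always mean the real part of the inner product. The spectrum of $f$ is the support of $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$. We write $[N]=\{1,\dots,N\}$ and $a_\pm=\max(\pm a,0)$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the dimension $d$ and the filters.

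\subsection{Wavelet Scattering Networks}
\begin{assumption}\label{as}
The low-pass filter $\phi:\R^d\to\R$ and the wavelets $\psi^1,\dots,\psi^q:\R^d\to\mathbb C$ are twice differentiable, and they and their derivatives up to order two are $O((1+|x|)^{-d-3})$. Moreover, $\hat\phi(0)=1$ and
\[
|\hat\phi(\xi)|^2+\sum_{j\ge1}\sum_{i=1}^q|\hat\psi^i(2^{-j}\xi)|^2=1\qquad(\xi\in\R^d).
\]
\end{assumption}
This assumption is in force throughout. It covers the scattering filters of \cite[Section 2.3]{NT}: replacing each of their rotated wavelets $\psi$ by the pair $\psi/\sqrt2$, $\bar\psi/\sqrt2$ changes no scattering distance. We take $J=0$. Dilation gives the general case, with $2^{-J}\|\tau\|_\infty$ and $2^JR$ in place of $\|\tau\|_\infty$ and $R$.

Let $\Lambda=\{(j,i):j\ge1,\ i\in[q]\}$. For $\lambda=(j,i)$ put $|\lambda|=2^j$ and $\psi_\lambda=2^{jd}\psi^i(2^j\cdot)$. We add an index $o$ with $\psi_o=\phi$ and $|o|=1$. The operators $W_\lambda u=\psi_\lambda*u$ form an isometry $W=(W_\lambda)_{\lambda\in\Lambda\cup\{o\}}$. Since $|\hat\psi^i(\xi)|\le C\min(|\xi|,|\xi|^{-1})$ and $|\hat\phi(\xi)|\le C/|\xi|$, we have for $K\ge1$
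\begin{equation}\label{eq:tail}
\sum_{\lambda\in\Lambda,\ |\lambda|\ge K|\xi|}|\hat\psi_\lambda(\xi)|^2
+\sum_{\lambda\in\Lambda\cup\{o\},\ |\lambda|\le|\xi|/K}|\hat\psi_\lambda(\xi)|^2\le CK^{-2}.
\end{equation}

\begin{definition}[Scattering network]
A path $p$ is a finite word over $\Lambda$, of length $|p|$. Set
\[
U[\emptyset]f=f,\qquad U[p\lambda]f=|W_\lambda U[p]f|,\qquad S[p]f=W_oU[p]f.
\]
The $m$-th layer is $U_mf=(U[p]f)_{|p|=m}$. The output at depth $M\le\infty$ is $S_Mf=(S[p]f)_{|p|\le M}$.
\end{definition}
The step from $(S_{m-1}f,U_mf)$ to $(S_mf,U_{m+1}f)$ preserves norms and is nonexpansive. In particular, $S_M$ and $U_m$ are nonexpansive.

\subsection{Koopman Operator of a Deformation}
A deformation is a bounded Lipschitz map $\tau:\R^d\to\R^d$ with $\|D\tau\|_\infty\le1/2$. Its size is $[\tau]=\|\tau\|_\infty+\|D\tau\|_\infty$. Its Koopman operator and the normalized version are
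\[
\mK_\tau u=u\circ(\mathrm{id}-\tau),\qquad V_\tau u=\det(I-D\tau)^{1/2}\,\mK_\tau u.
\]
The operator $V=V_\tau$ is unitary and commutes with the modulus. We let it act componentwise on direct sums. Let $U'$ and $S'$ denote the network built from the isometry $W'=V^*WV$ in place of $W$. Then
\begin{equation}\label{eq:conj}
S_MVf=VS'_Mf.
\end{equation}

\subsection{Functions on the Discrete Cube}
Let $\E$ denote the uniform average over $y\in\{-1,1\}^N$, with $\|F\|^2=\E|F|^2$. We identify $F$ with its multilinear extension, so $\partial_lF$ is the coefficient of $y_l$. For $0\le k\le N$ and $b\subset\{k+1,\dots,N\}$, put
\[
F^{(k)}(y_1,\dots,y_k;b)=\E\Big[F\prod_{l\in b}y_l\,\Big|\,y_1,\dots,y_k\Big].
\]
By Parseval's identity, $F\mapsto F^{(k)}$ is an isometry when $b$ carries the counting measure. For any $b\subset[N]$, let
\[
k(b)=\min(b\cup\{N+1\}),\qquad F_b=F^{(k(b)-1)}(\,\cdot\,;b).
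\]
Thus $F_\emptyset=F$, and $F_b$ depends only on the coordinates below $k(b)$. Its martingale decomposition is the orthogonal sum
\begin{equation}\label{eq:mart}
F_b=\E F_b+\sum_{l<k(b)}y_lF_{b\cup\{l\}}.
\end{equation}
We abbreviate $F_l=F_{\{l\}}$ and $F_{<l}=\E[F\mid y_1,\dots,y_{l-1}]$. Given a real function $g$ with $|g|\le1$, define the antisymmetric form
\[
B(F,H)=\sum_{l=1}^N\E\big[g_l\,(F\,\partial_lH-H\,\partial_lF)\big],\qquad |B(F,H)|\le2N\|F\|\|H\|.
\]
In its $l$-th term, expand $F=F_{<l}+y_lF_l+\sum_{m>l}y_mF_m$, and likewise $H$. A product in which the largest index $m>l$ occurs only once has mean zero. Hence
\begin{equation}\label{eq:B0}
B_0(F,H):=B(F,H)-\sum_mB(F_m,H_m)=\sum_l\E\big[g\,y_l\,(F_{<l}H_l-H_{<l}F_l)\big].
\end{equation}

\subsection{Problem Setup}
For $M,R\le\infty$, let $\fc(M,R)$ be the least constant such that
\[
\|S_M\mK_\tau f-S_Mf\|\le\fc(M,R)\,[\tau]\,\|f\|
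\]
for all deformations $\tau$ and all $f\in L^2(\R^d)$ with spectrum in $\{|\xi|\le R\}$. It is nondecreasing in both arguments, and we want its rate of growth. Estimate \eqref{eq:NT} would say that $\fc(\infty,\infty)$ is finite.

\section{Koopman-based Bounds of Deformation Sensitivity}\label{sec4}
We begin with two auxiliary lemmas. Both the upper and the lower bound use them.

\begin{lemma}\label{lem:comm}
Let $\tau$ be a deformation and $\delta=\|D\tau\|_\infty$. Then $\|W'-W\|\le C\delta$ and $\|V-\mK_\tau\|\le C\delta$. For $u\in H^1$, we also have $\|Vu-u\|\le\|\tau\|_\infty\|\nabla u\|+C\delta\|u\|$.
\end{lemma}
\begin{proof}
The second claim follows from $|\det(I-D\tau)^{-1/2}-1|\le C\delta$. Mollifying $\tau$ increases neither $\|\tau\|_\infty$ nor $\delta$, and the corresponding unitaries converge strongly to $V$. So we may suppose that $\tau$ is smooth with bounded derivatives. For $t\in[0,1]$, put
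\[
v=\tau\circ(\mathrm{id}-t\tau)^{-1},\qquad \nu=\operatorname{div}v,\qquad X=v\cdot\nabla+\nu/2.
\]
Then $\|Dv\|_\infty\le2\delta$, the operator $X$ is skew-symmetric, and on $H^1$
\[
\tfrac{d}{dt}V_{t\tau}=-V_{t\tau}X,\qquad
\tfrac{d}{dt}\big(V_{t\tau}WV_{t\tau}^*\big)=V_{t\tau}(WX-XW)V_{t\tau}^*.
\]
The first identity gives the third claim. By the second, and since $\|\nu\|_\infty\le C\delta$, it remains to show that $\sum_\lambda\|\Gamma_\lambda u\|^2\le C\delta^2\|u\|^2$, where
\[
\Gamma_\lambda u(x)=\int\psi_\lambda(x-z)\,(v(z)-v(x))\cdot\nabla u(z)\,dz.
\]
Integration by parts gives $\Gamma_\lambda u=\Theta_\lambda u-W_\lambda(\nu u)$, where $\Theta_\lambda$ has kernel $\nabla\psi_\lambda(x-z)\cdot(v(z)-v(x))$. Young's inequality, after a further integration by parts in the last case, yields
\[
\|\Gamma_\lambda u\|\le C\delta|\lambda|^{-1}\|\nabla u\|,\qquad
\|\Theta_\lambda u\|\le C\delta\|u\|,\qquad
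\|\Theta_\lambda u\|\le C\delta|\lambda|\,\|u\|_{\dot H^{-1}}.
\]
The middle bound handles $\lambda=o$. For $\lambda\in\Lambda$, define $u_\lambda$ by $\hat u_\lambda=e^{-|\xi|^2/|\lambda|^2}\hat u$, and write
\[
\Gamma_\lambda u=\Gamma_\lambda u_\lambda+\Theta_\lambda(u-u_\lambda)
+\big[W_\lambda(\nu u_\lambda)-(W_\lambda\nu)u_\lambda\big]-W_\lambda(\nu u)+(W_\lambda\nu)u_\lambda.
\]
The bracket has norm at most $C\delta|\lambda|^{-1}\|\nabla u_\lambda\|$. By Plancherel's theorem,
\[
\sum_{\lambda\in\Lambda}\big(|\lambda|^{-2}\|\nabla u_\lambda\|^2+|\lambda|^2\|u-u_\lambda\|_{\dot H^{-1}}^2\big)\le C\|u\|^2.
\]
This controls the first three terms. The fourth is controlled because $W$ is an isometry.

For the fifth we use Carleson's embedding theorem \cite[Chapter II, \S2]{Stein}: if $\sum_{|\lambda|\ge1/r}\int_I|c_\lambda|^2\le A|I|$ for every cube $I$ of every side $r$, then $\sum_\lambda\|c_\lambda u_\lambda\|^2\le CA\|u\|^2$. The functions $c_\lambda=W_\lambda\nu$ satisfy this with $A=C\delta^2$. Indeed, $\nu1_{3I}$ contributes at most $C\delta^2|I|$ by isometry, and $|W_\lambda(\nu1_{\R^d\setminus3I})|\le C\delta/(|\lambda|r)$ on $I$.
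\end{proof}

\begin{lemma}\label{lem:decay}
Suppose that $\|f\|\le1$ and $\|\nabla f\|\le R$. For every integer $i\ge1$, we have $\|U_mf\|^2\le2^{-i}$ whenever $m\ge Ci\,(i+\log(e+R))$.
\end{lemma}
\begin{proof}
For the moment let $f\in L^2$ be arbitrary. Write $u_p=U[p]f$, fix $n\ge1$, and consider the finite measure $\mu=(2\pi)^{-d}\sum_{1\le|p|\le n}|\hat u_p|^2d\xi$. We claim that, uniformly in $n$,
\begin{equation}\label{eq:occ}
\mu\{|\xi|\le\rho\}\le C\log(e+\rho)\,\|f\|^2.
\end{equation}

Let $w_{p\lambda}=W_\lambda u_p$. For $p\ne\emptyset$, the numbers
\[
d_p(z)=\|w_p(\cdot-z)-w_p\|^2-\|u_p(\cdot-z)-u_p\|^2
\]
are nonnegative. Telescoping over the layers gives $\sum_pd_p(z)\le\|f(\cdot-z)-f\|^2\le4\|f\|^2$. For a real even $k\in L^1$ we have $\ip{k*u_p}{u_p}-\ip{k*w_p}{w_p}=\frac12\int k\,d_p$. Therefore
\begin{equation}\label{eq:gain}
\sum_{p\ne\emptyset}\big|\ip{k*u_p}{u_p}-\ip{k*w_p}{w_p}\big|\le2\|k\|_1\|f\|^2.
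\end{equation}

Let $\theta$ be the even part of $\sum_i|\hat\psi^i|^2$. Fix $j\ge1$ and write $\eta=2^{-j}\xi$. For real $u$,
\[
\sum_{|\lambda|=2^j}\ip{k*W_\lambda u}{W_\lambda u}=\ip{k'*u}{u},\qquad \hat k'(\xi)=\theta(\eta)\hat k(\xi),
\]
where $k'$ is real and even and $\|k'\|_1\le C\|k\|_1$. Append $d$ letters of scale $2^j$, in all possible ways, to the paths that define $\mu$. If $k\ge0$, the sum of $\ip{k*u_p}{u_p}$ over the extended paths is nonnegative. Removing the $d$ letters one at a time with \eqref{eq:gain}, we obtain
\[
\int\theta(\eta)^d\,\hat k\,d\mu\ge-C\|k\|_1\|f\|^2.
\]
For $0<s<1$, the choice $\hat k=e^{-|\eta|^2/s^2}-s^de^{-|\eta|^2}$ has $k\ge0$ and $\|k\|_1\le1$. Let $\Omega<\infty$ be the supremum of $\mu$ over the annuli $\{2^h\le|\xi|<2^{h+1}\}$, $h\in\mathbb Z$. As $\theta(\eta)\le C|\eta|^2$, we have $\int\theta(\eta)^de^{-|\eta|^2/s^2}d\mu\le Cs^{2d}\Omega$. Hence
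\[
I_j:=\int\theta(\eta)^de^{-|\eta|^2}d\mu\le Cs^{-d}\|f\|^2+Cs^d\,\Omega.
\]
By Assumption~\ref{as} and \eqref{eq:tail}, at each point of the $h$-th annulus either $|\hat\phi|^2\ge1/3$, or $\theta(2^{-j}\xi)\ge c$ for some $j\ge1$ with $|j-h|\le C$. Also $\int|\hat\phi|^2d\mu\le\|S_nf\|^2\le\|f\|^2$. Thus $\Omega\le3\|f\|^2+C\sup_jI_j$, and a small fixed $s$ gives $\Omega\le C\|f\|^2$. Since $|\hat\phi|^2\ge1/3$ near the origin, \eqref{eq:occ} follows.

Now let $f$ be as in the statement. The sequence $e_m=\|U_mf\|^2$ is nonincreasing. Moreover $\|\nabla U_mf\|\le R$, because the modulus does not increase the norm of the gradient. Applying \eqref{eq:occ} to each component of $U_mf$ gives
\[
n\,e_{m+n}\le C\log(e+\rho)\,e_m+nR^2/\rho^2.
\]
If $e_m\le2^{-i}$, take $\rho^2=2^{i+2}R^2$ and $n=\lceil4C\log(e+\rho)\rceil$ to get $e_{m+n}\le2^{-i-1}$. Induction on $i$ finishes the proof.
\end{proof}

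\subsection{Upper bound for Lipschitz deformations}
\begin{theorem}\label{thm:upper}
For every deformation $\tau$, every $f\in L^2$ and every $M\le\infty$,
\[
\|S_M\mK_\tau f-S_Mf\|\le C[\tau]\sum_{m\le M}\|U_mf\|.
\]
Consequently, $\fc(M,R)\le C\min\{M+1,\log(e+R)\}$.
\end{theorem}
\begin{proof}
Each layer of the primed network is nonexpansive. By Lemma~\ref{lem:comm}, exchanging $W'$ for $W$ on the input $U_mf$ costs at most $C[\tau]\|U_mf\|$. Induction gives, for finite $M$,
\begin{equation}\label{eq:tel}
\big\|(S'_Mf,U'_{M+1}f)-(S_Mf,U_{M+1}f)\big\|\le C[\tau]\sum_{m\le M}\|U_mf\|.
\end{equation}
Since $\|\nabla S[p]f\|\le C\|U[p]f\|$, Lemma~\ref{lem:comm} bounds $\|VS_Mf-S_Mf\|$ and $\|\mK_\tau f-Vf\|$ by the same quantity. Now use \eqref{eq:conj}, and let $M\to\infty$ for infinite depth. Finally, $\|U_mf\|\le\|f\|$ for all $m$, and Lemma~\ref{lem:decay} gives $\sum_m\|U_mf\|\le C\log(e+R)\|f\|$ at bandwidth $R$.
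\end{proof}

\subsection{Lower bound on the discrete cube}
The proof above adds the errors of all layers. To show that little is lost, we first solve a finite problem. In the next subsection, $g$ becomes the variation of the Jacobian determinant and $B$ becomes the first-order response of the network. Near nonnegativity of the $F_b$ and $H_b$ ensures that the moduli do not destroy this response.

\begin{theorem}\label{thm:cube}
For all sufficiently large $N=2^L$, there are real functions $g,F,H$ on $\{-1,1\}^N$ with $|g|\le1$ and $\|F\|,\|H\|\le1$ such that
\[
B(F,H)\ge\frac{cN}{L^4},\qquad
\sum_{b\subset[N]}\|(F_b)_-\|^2\le N^{-20},\qquad
\sum_{b\subset[N]}\|(H_b)_-\|^2\le N^{-20}.
\]
\end{theorem}
\begin{proof}
We construct a random complex function $G$ with large $B(\Re G,\Im G)$, and a unit vector $\Xi$ such that $\Xi^{(k)}$ dominates the standard deviation of $G^{(k)}$ for every $k$. Let $\vartheta=c_0/L$, where $c_0$ is a small absolute constant, and let $a=4\vartheta^4$.

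\medskip\noindent\emph{Step 1: an identity for product functions.}
For $t\in\R^N$, put $\Pi_t(y)=\prod_l(\cos t_l+y_l\sin t_l)$. Then $\ip{\Pi_t}{\Pi_{t'}}=\prod_l\cos(t_l-t'_l)$. If $t\in(0,\pi/4)^N$, then $\Pi_t^{(k)}>0$ for every $k$. Suppose that all coordinates of $t$ and $t'$ are within $\vartheta^2$ of $\pi/8$, and define
\[
\rho_l=\frac{\sin(t_l+t'_l-2a)}{\cos(t_l-t'_l)},\qquad
\zeta_l=\frac{\cos(t_l+t'_l+2a)}{\cos(t_l-t'_l)}.
\]
Both lie in $[1/2,1]$. Since $\sin^2(t_l-t'_l)\le a$,
\[
1-\rho_l^2-\zeta_l^2=\frac{\sin(2t_l+2t'_l)\sin(4a)-\sin^2(t_l-t'_l)}{\cos^2(t_l-t'_l)}\ge a.
\]
Let $\kappa_l$ be a square root of this number, with a sign to be fixed in Step~2. Put
\[
\alpha_l=\sqrt{(1+\zeta_l)/2},\qquad \beta_l=\frac{\rho_l+i\kappa_l}{2\alpha_l},\qquad
\Psi_{t,t'}(y)=\prod_l(\alpha_l+\beta_ly_l).
\]
Then $|\beta_l|^2=(1-\zeta_l)/2$ and $|\alpha_l+\beta_ly_l|^2=1+\rho_ly_l$, so $\|\Psi_{t,t'}\|=1$. Dropping the index $l$, we have for $y=\pm1$
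\begin{align*}
\cos(t-t')\,|\alpha+\beta y|^2&=\big(\cos(t-a)+y\sin(t-a)\big)\big(\cos(t'-a)+y\sin(t'-a)\big),\\
\cos(t-t')\,|\alpha|^2&=\cos(t+a)\cos(t'+a),\\
\cos(t-t')\,|\beta|^2&=\sin(t+a)\sin(t'+a).
\end{align*}
Let $\sigma^k\in\R^N$ equal $-1$ on the first $k$ coordinates and $+1$ on the others. Multiplying over $l$ gives the pointwise identity
\begin{equation}\label{eq:key}
\ip{\Pi_t}{\Pi_{t'}}\,\big|\Psi_{t,t'}^{(k)}\big|^2=\Pi^{(k)}_{t+a\sigma^k}\,\Pi^{(k)}_{t'+a\sigma^k}\qquad(0\le k\le N).
\end{equation}

\medskip\noindent\emph{Step 2: the function $g$.}
Starting from the first coordinate, form $\lfloor N/(64L)\rfloor$ consecutive blocks of length $64L$. Let $g(y)=(-1)^{n(y)}$, where $n(y)$ counts the blocks on which the coordinates sum to more than $16L$. Put $\mu_l=\E[g\prod_{m\le l}(1+\rho_my_m)]$. This is the mean of $g$ for independent signs, of which the first $l$ have mean at least $1/2$ and the rest have mean zero.

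If $l=64Li$, Hoeffding's inequality shows that $n(y)=i$ except with probability at most $Ne^{-2L}\le1/4$. Thus $|\mu_{64Li}-(-1)^i|\le1/2$, and $\sum_l|\mu_l-\mu_{l-1}|\ge\lfloor N/(64L)\rfloor$. For $\Psi=\Psi_{t,t'}$ we compute
\begin{align*}
B(\Re\Psi,\Im\Psi)&=\sum_l\E\big[g_l\Im(\bar\Psi\,\partial_l\Psi)\big]\\
&=\sum_l\frac{\kappa_l}{2}\,\E\Big[g_l\prod_{m<l}(1+\rho_my_m)\Big]
=\sum_l\frac{\kappa_l}{2\rho_l}(\mu_l-\mu_{l-1}).
\end{align*}
The numbers $\mu_l$ do not depend on the signs of the $\kappa_m$. Take $\kappa_l$ positive if $\mu_l\ge\mu_{l-1}$, and negative otherwise. Since $|\kappa_l|\ge2\vartheta^2$,
\begin{equation}\label{eq:BPsi}
B(\Re\Psi_{t,t'},\Im\Psi_{t,t'})\ge cN/L^3.
\end{equation}

\medskip\noindent\emph{Step 3: hiding the shifts $a\sigma^k$.}
Let $u=(u_I)$ be indexed by the dyadic subintervals of $[N]$, including singletons. Let $\varphi(u)$ be the density of independent centered Gaussians of standard deviation $s=\vartheta^3$. Put
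\[
t_l(u)=\frac\pi8+\sum_{I\ni l}u_I,\qquad K=\Big\{u:\ \max_l|t_l(u)-\pi/8|\le\vartheta^2\Big\}.
\]
The interval $[k]$ is a disjoint union of at most $L$ dyadic intervals. Hence there is $v^k$ with $t(u+v^k)=t(u)+a\sigma^k$ and $|v^k|^2\le4a^2(L+1)\le s^2$. Define
\begin{gather*}
w(u,u')=1_K(u)1_K(u')\ip{\Pi_{t(u)}}{\Pi_{t(u')}},\qquad Z=\iint w(u,u')\varphi(u)\varphi(u')\,du\,du',\\
\Xi=Z^{-1/2}\int_K\Pi_{t(u)}\varphi(u)\,du,\qquad d\mathsf P=Z^{-1}w(u,u')\varphi(u)\varphi(u')\,du\,du'.
\end{gather*}
Then $\|\Xi\|=1$, every $\Xi^{(k)}$ is positive, and $\mathsf P$ is a probability measure.

The function $w$ is even and log-concave. Convolution preserves log-concavity \cite{Prekopa}, so $\tilde w=w*(\varphi\otimes\varphi)$ is largest at the origin. Completing the square gives, for every vector $z$,
\[
\int e^{z\cdot(u,u')}\,d\mathsf P=e^{s^2|z|^2/2}\,\frac{\tilde w(s^2z)}{\tilde w(0)}\le e^{s^2|z|^2/2}.
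\]
Let $\mG$ be the set of pairs $(u,u')$ such that, for all $l$ and $k$,
\[
|t_l(u)-\pi/8|\le\vartheta^2/2,\qquad |t_l(u')-\pi/8|\le\vartheta^2/2,\qquad (u+u')\cdot v^k\le s^2.
\]
By Chernoff's bound, the complement of $\mG$ has probability at most
\[
(5N+1)\exp\Big(-\frac{1}{256\,\vartheta^2(L+1)}\Big)\le\frac12,
\]
provided that $c_0$ is small. On $\mG$, the points $u+v^k$ and $u'+v^k$ lie in $K$, and
\[
\varphi(u)\varphi(u')\le e^2\,\varphi(u+v^k)\varphi(u'+v^k).
\]
Insert this and \eqref{eq:key} into the next integral, translate both variables by $v^k$, and enlarge the domain to $K\times K$, where the integrand is positive. We obtain the pointwise bound
\begin{equation}\label{eq:dom}
\int_{\mG}\big|\Psi^{(k)}_{t(u),t(u')}\big|^2\,d\mathsf P\le e^2\big(\Xi^{(k)}\big)^2\qquad(0\le k\le N).
\end{equation}

\medskip\noindent\emph{Step 4: random superposition.}
Let $G$ be a centered circular complex Gaussian function on the cube with covariance
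\[
\mathbf E\,G(y)\overline{G(y')}=\int_{\mG}\Psi_{t(u),t(u')}(y)\,\overline{\Psi_{t(u),t(u')}(y')}\,d\mathsf P.
\]
Then $\mathbf E\|G\|^2\le1$. The map $G\mapsto B(\Re G,\Im G)$ is a Hermitian form, so its expectation is determined by this covariance. By \eqref{eq:BPsi},
\[
\Delta:=\mathbf E\,B(\Re G,\Im G)\ge cN/L^3.
\]
At each point, $|G^{(k)}|^2$ is exponentially distributed. Its mean is at most $e^2(\Xi^{(k)})^2$, by \eqref{eq:dom}. With $A^2=30e^2L$, it follows that
\[
\mathbf E\big(|G^{(k)}|-A\Xi^{(k)}\big)_+^2\le\mathbf E\big(|G^{(k)}|^2-A^2(\Xi^{(k)})^2\big)_+\le e^{2-30L}\big(\Xi^{(k)}\big)^2.
\]
Thus $\mathcal V=\sum_k\|(|G^{(k)}|-A\Xi^{(k)})_+\|^2$ has expectation at most $N^{-25}$. Comparing expectations, we find a realization with
\[
B(\Re G,\Im G)\ge\frac\Delta3\big(1+\|G\|^2+N^{25}\mathcal V\big).
\]
The left side is at most $N\|G\|^2$, and $\Delta\ge3$ for large $N$. Hence $\mathcal V\le N^{-24}\|G\|^2$. The four functions
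\[
F^\pm=\frac{A\Xi\pm\Re G}{A+\|G\|},\qquad H^\pm=\frac{A\Xi\pm\Im G}{A+\|G\|}
\]
therefore have norm at most one and satisfy the required bounds on negative parts. Moreover,
\[
\frac14B(F^+-F^-,H^+-H^-)=\frac{B(\Re G,\Im G)}{(A+\|G\|)^2}\ge\frac{\Delta}{6A^2}\ge\frac{cN}{L^4}.
\]
So one of the four pairs has $|B|\ge cN/L^4$. If its value of $B$ is negative, exchange the two functions.
\end{proof}

\subsection{Lower bound for scattering networks}
We now place the $N$ coordinates of the cube at $N$ separated scales.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ such that the following holds for all sufficiently large $N=2^L$. There are a Schwartz function $f$, with $\|f\|\le1$ and spectrum in $\{|\xi|\le N^{61N}\}$, and a nonzero $C^\infty$ deformation $\tau$ such that
\[
\|S_M\mK_\tau f-S_Mf\|\ge\frac{cN}{L^4}\,[\tau]\qquad\text{for all }M\ge C_0NL^2.
\]
\end{theorem}
\begin{proof}
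Take $g,F,H$ from Theorem~\ref{thm:cube}, and set
\[
n=N^{20},\qquad Q=N^{60},\qquad \varepsilon=N^{-3}.
\]
By monotonicity we may take $M=\lceil C_0NL^2\rceil$, which is at most $N^{5/4}$ for large $N$.

\medskip\noindent\emph{Step 1: the signals and the deformation.}
Let $\chi$ be the Fej\'er mean of degree $n$ of the square wave $\operatorname{sign}\cos$. Then $|\chi|\le1$, and both $\chi$ and $\chi^3$ have mean zero. The mean $\gamma$ of $\chi^2$ satisfies $0\le1-\gamma\le C(\log n)/n\le CN^{-10}$. Put $\chi_l(x)=\chi(Q^lx_1)$. Fix a Schwartz function $E_0\ge0$ with $\|E_0\|=1$ and spectrum in $\{|\xi|\le1/Q\}$. For a function $A$ on the cube, define
\[
\mE A=E_0\cdot A(\chi_1,\dots,\chi_N).
\]
If $A$ depends only on $y_1,\dots,y_l$, then $\mE A$ has spectrum in $\{|\xi|\le2nQ^l\}$.

For a bounded periodic function $P$ of $x_1$, let $\bar P$ be its mean and $\per{P}$ its root mean square. Expanding $P$ in a Fourier series shows that
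\begin{equation}\label{eq:sep}
\int Pw=\bar P\int w
\end{equation}
whenever $P$ has period $2\pi Q^{-l}$ and $w$ is Schwartz with spectrum in $\{|\xi|<Q^l\}$. Apply this for $l=N,\dots,1$. For a polynomial of degree at most three in each $\chi_l$, integration against $E_0^2$ is then the same as substituting $\sqrt\gamma\,y_l$ for $\chi_l$ and taking $\E$. The map $A\mapsto A(\sqrt\gamma\,\cdot)$ averages over independent sign flips of probability $(1-\sqrt\gamma)/2$. It is therefore within $N(1-\gamma)$ of the identity, both on $L^2$ and on $L^\infty$ of the cube. Consequently, $\frac12\|A\|\le\|\mE A\|\le\|A\|$, and for real multilinear $A,A',A''$ with $|A''|\le2$ on the cube,
\begin{equation}\label{eq:triple}
\int A''(\chi_1,\dots,\chi_N)\,\mE A\,\mE A'=\E[A''AA']+O(N^{-9})\|A\|\|A'\|.
\end{equation}

Let $f=\mE F$ and $h=\mE H$. Their bandwidth is at most $2nQ^N\le N^{61N}$. By Lemma~\ref{lem:decay} with $i=14L$, we can choose $C_0$ so that
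\begin{equation}\label{eq:res}
\|U_{M+1}f\|\le N^{-7},\qquad \|U_{M+1}h\|\le N^{-7}.
\end{equation}
The function $\tilde g=g(\chi_1,\dots,\chi_N)-\E g$ of $x_1$ is $2\pi$-periodic, has mean zero, and is bounded by $2$. Define
\[
\Phi(x)=\Big(x_1-\varepsilon\int_0^{x_1}\tilde g,\ x_2,\dots,x_d\Big),\qquad \tau=\mathrm{id}-\Phi^{-1}.
\]
Then $\tau$ is smooth and nonzero, and $[\tau]\le C\varepsilon$. With the determinant factor $\jmath=(\det D\Phi)^{1/2}=(1-\varepsilon\tilde g)^{1/2}$, a change of variables gives
\[
W'_\lambda u(x)=\int\jmath(x)\jmath(z)\,\psi_\lambda(\Phi(x)-\Phi(z))\,u(z)\,dz.
\]
In particular, $W'_\lambda\jmath=0$ for $\lambda\in\Lambda$. The kernel is bounded by $Ck_\lambda(x-z)$, where $k_\lambda(z)=|\lambda|^d(1+|\lambda||z|)^{-d-3}$.

\medskip\noindent\emph{Step 2: slow envelopes pass through fine filters.}
Let $l\ge1$. Let $Y$ be a bounded real function of $x_1$ with period $2\pi Q^{-l}$. Let $E$ be a real Schwartz function with spectrum in $\{|\xi|\le2nQ^{l-1}\}$. By \eqref{eq:sep}, $\|YE\|=\per{Y}\|E\|$. The Cauchy--Schwarz inequality gives
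\[
\big|W'_\lambda(YE)-(W'_\lambda Y)E\big|^2(x)\le C\,(k_\lambda*Y^2)(x)\int k_\lambda(z)\,|E(x-z)-E(x)|^2dz.
\]
Summing over periods shows that $k_\lambda*Y^2\le C(1+|\lambda|Q^{-l})\per{Y}^2$. The integral over $x$ of the last factor is at most $C|\lambda|^{-2}\|\nabla E\|^2$. As $n^2/Q=N^{-20}$, we get
\begin{equation}\label{eq:env}
\sum_{|\lambda|\ge Q^{l-1/2}}\big\|W'_\lambda(YE)-(W'_\lambda Y)E\big\|^2\le CN^{-20}\|YE\|^2.
\end{equation}
The same holds with $W$ in place of $W'$.

\medskip\noindent\emph{Step 3: a model of the undeformed network.}
To each path $p$ we attach a set $b(p)\subset[N]$ and a bounded function $P_p\ge0$ of $x_1$ with period $2\pi Q^{-k(b(p))}$. They do not depend on $F$ or $H$. Start with $b(\emptyset)=\emptyset$ and $P_\emptyset=1$. Given $p$, write $b=b(p)$, $P=P_p$ and $k=k(b)$, and define
\begin{align*}
&Y_k=P-\bar P,&&b_k=b,&&\Lambda_k=\{\lambda:|\lambda|\ge Q^{k-1/2}\},\\
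&Y_l=\bar P\chi_l,&&b_l=b\cup\{l\},&&\Lambda_l=\{\lambda:Q^{l-1/2}\le|\lambda|<Q^{l+1/2}\}\quad(1\le l<k).
\end{align*}
For $\lambda\in\Lambda_l$ with $1\le l\le k$, set $b(p\lambda)=b_l$ and $P_{p\lambda}=|W_\lambda Y_l|$. For the remaining $\lambda$, set $b(p\lambda)=b$ and $P_{p\lambda}=0$. By \eqref{eq:tail},
\begin{equation}\label{eq:weights}
(1-CN^{-20})\per{Y_l}^2\le\sum_{\lambda\in\Lambda_l}\per{P_{p\lambda}}^2\le\per{Y_l}^2.
\end{equation}
Here $\per{Y_k}^2=\per{P}^2-\bar P^2$, and $\per{Y_l}^2=\gamma\bar P^2$ for $l<k$.

Put $f_p=P_p\,\mE F_{b(p)}$ and $\omega_p=\per{P_p}\|F_{b(p)}\|$. Define $h_p$ and $\omega'_p$ in the same way from $H$. Then $\omega_p/2\le\|f_p\|\le\omega_p$. By \eqref{eq:mart} and \eqref{eq:weights}, we have $\sum_\lambda\omega_{p\lambda}^2\le\omega_p^2$, so $\sum_{|p|=m}\omega_p^2\le1$ for every $m$. The same argument applied to the monomial $\prod_{l\in b}y_l$ shows that
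\[
\sum_{|p|=m,\ b(p)=b}\per{P_p}^2\le1\qquad\text{for all }m\text{ and }b.
\]
By Jensen's inequality, $(F_b)_-^2$ is bounded on $[-1,1]^N$ by the multilinear extension of its values at the vertices. Together with \eqref{eq:sep} and Theorem~\ref{thm:cube}, this yields
\begin{equation}\label{eq:neg}
\sum_{|p|=m}\|(f_p)_-\|^2\le\sum_b\|(F_b)_-\|^2\le N^{-20}.
\end{equation}

By \eqref{eq:mart}, we can split $f_p$ as
\begin{equation}\label{eq:split}
f_p=\sum_{l=0}^ka_l,\qquad a_0=\bar P\,(\E F_b)E_0,\qquad a_l=Y_l\,\mE F_{b_l}\quad(1\le l\le k).
\end{equation}
For $l\ge1$ the spectrum of $a_l$ lies in $\{|\xi|\ge Q^l/2\}$, and for $l<k$ it lies in $\{|\xi|\le2nQ^l\}$. The pieces are thus orthogonal. Let $l\ge1$. By \eqref{eq:tail} and \eqref{eq:env}, up to an error $O(N^{-10})\|a_l\|$, the family $Wa_l$ equals $(W_\lambda Y_l)\mE F_{b_l}$ on the channels in $\Lambda_l$ and vanishes on the others. Up to the same relative error, $Wa_0$ equals $a_0$ on the channel $o$ and vanishes on the others.

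The sets $\Lambda_l$ are disjoint. Hence one layer maps $f_p$ to the output $a_0$ and the children $|f_{p\lambda}|$, with total error $O(N^{-9})\omega_p$. By \eqref{eq:neg}, dropping these absolute values costs $O(N^{-10})$ per layer. Layers are nonexpansive, so the errors add, and for $m\le M+1$
\begin{equation}\label{eq:model}
\begin{gathered}
\big\|U_mf-(f_p)_{|p|=m}\big\|\le CN^{-7},\\
\big\|S_Mf-\big(\bar P_p(\E F_{b(p)})E_0\big)_{|p|\le M}\big\|\le CN^{-7}.
\end{gathered}
\end{equation}
The same holds for $h$.

We record a summation rule. Let $\fB$ be a bilinear form of norm at most $2N$ on functions on the cube. Put $\fB_0(A,A')=\fB(A,A')-\sum_l\fB(A_l,A'_l)$, and $\pi_p=\per{P_p}^2\,\fB(F_{b(p)},H_{b(p)})$. The function $(F_b)_l$ equals $F_{b\cup\{l\}}$ for $l<k(b)$ and vanishes otherwise. So \eqref{eq:weights} gives
\[
\pi_p-\sum_\lambda\pi_{p\lambda}=\bar P_p^2\,\fB_0(F_{b(p)},H_{b(p)})+O(N^{-9})\,\omega_p\omega'_p.
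\]
By \eqref{eq:res} and \eqref{eq:model}, $\sum_{|p|=M+1}|\pi_p|\le CN^{-13}$. Telescoping, we find
\begin{equation}\label{eq:rule}
\sum_{|p|\le M}\bar P_p^2\,\fB_0(F_{b(p)},H_{b(p)})=\fB(F,H)+O(N^{-7}).
\end{equation}
If $\fB$ is the inner product, then $\fB_0(A,A')=\E A\,\E A'$. In that case \eqref{eq:triple}, \eqref{eq:model} and \eqref{eq:rule} give
\begin{equation}\label{eq:iso}
\ip{S_Mf}{S_Mh}=\ip{f}{h}+O(N^{-7}).
\end{equation}

\medskip\noindent\emph{Step 4: the effect of the deformation on one layer.}
For real $a,a'\in L^2$, let
\[
\ft(a,a')=\ip{W'a}{Wa'}-\ip{a}{a'}=\ip{(W'-W)a}{Wa'}.
\]
By Lemma~\ref{lem:comm}, $|\ft(a,a')|\le C\varepsilon\|a\|\|a'\|$. Since $W$ and $W'$ are isometries,
\begin{equation}\label{eq:skew}
\ft(a,a')+\ft(a',a)=-\ip{(W'-W)a}{(W'-W)a'}=O(\varepsilon^2)\|a\|\|a'\|.
\end{equation}
Split $f_p=\sum a_l$ and $h_p=\sum a'_l$ as in \eqref{eq:split}. We evaluate $\ft$ on each pair of pieces. In the next two paragraphs, every error term carries the product of the norms of the two pieces.

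Consider equal indices first. The pieces $a_0$ and $a'_0$ are proportional, so $\ft(a_0,a'_0)=\ft(a'_0,a_0)$. For $l\ge1$, write $a_l=Y_lE$ and $a'_l=Y_lE'$. By \eqref{eq:tail} and \eqref{eq:env},
\[
\ip{W'a_l}{Wa'_l}=\sum_{|\lambda|\ge Q^{l-1/2}}\Re\int(W'_\lambda Y_l)\,\overline{(W_\lambda Y_l)}\,EE'+O(N^{-10}).
\]
The sum is symmetric in $E$ and $E'$. Hence \eqref{eq:skew} gives $\ft(a_l,a'_l)=O(\varepsilon^2)$ for every $l\ge0$.

Now let $i<l$. For $\lambda\in\Lambda$, the identity $W'_\lambda\jmath=0$ and the kernel bound give
\[
\|W'_\lambda(\jmath a_i)\|\le C|\lambda|^{-1}\|\nabla a_i\|\le C|\lambda|^{-1}nQ^{l-1}\|a_i\|.
\]
So $W'(\jmath a_i)$ has relative size $O(N^{-10})$ on the channels $|\lambda|\ge Q^{l-1/2}$. By \eqref{eq:tail}, $Wa'_l$ has relative size $O(N^{-10})$ on all other channels. Thus $\ip{W'(\jmath a_i)}{Wa'_l}=O(N^{-10})$. Since $\ip{a_i}{a'_l}=0$ and $1-\jmath=\varepsilon\tilde g/2+O(\varepsilon^2)$, we obtain
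\[
\ft(a_i,a'_l)=\ip{W'((1-\jmath)a_i)}{Wa'_l}+O(N^{-10})=\frac\varepsilon2\ip{\tilde ga_i}{a'_l}+O(\varepsilon^2).
\]
Exchanging $f$ and $h$ and using \eqref{eq:skew} gives $\ft(a_l,a'_i)=-\frac\varepsilon2\ip{\tilde ga'_i}{a_l}+O(\varepsilon^2)$.

Adding over all pairs,
\[
\ft(f_p,h_p)=\frac\varepsilon2\sum_{l=1}^k\int\tilde g\Big(a'_l\sum_{i<l}a_i-a_l\sum_{i<l}a'_i\Big)+O(N\varepsilon^2)\,\omega_p\omega'_p.
\]
The term $l=k$ vanishes, because both products equal $\bar P(P-\bar P)\,\mE F_b\,\mE H_b$. For $l<k$ we have $\sum_{i<l}a_i=\bar P\,\mE((F_b)_{<l})$ and $a_l=\bar P\,\mE(y_l(F_b)_l)$. The right side of \eqref{eq:B0} does not change when a constant is subtracted from $g$. So \eqref{eq:triple} gives
\[
\ft(f_p,h_p)=\frac\varepsilon2\,\bar P_p^2\,B_0(F_{b(p)},H_{b(p)})+O(N\varepsilon^2)\,\omega_p\omega'_p.
\]
We sum this with \eqref{eq:rule} for $\fB=B$. As $MN\varepsilon\le1$,
\begin{equation}\label{eq:sum}
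\sum_{|p|\le M}\ft(f_p,h_p)=\frac\varepsilon2B(F,H)+O(\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 5: accumulation over the layers.}
Taking moduli does not decrease an inner product. Hence, for every path $p$,
\[
\ip{U'[p]f}{U[p]h}+\ft(U'[p]f,U[p]h)\le\ip{S'[p]f}{S[p]h}+\sum_{\lambda\in\Lambda}\ip{U'[p\lambda]f}{U[p\lambda]h}.
\]
Summing over $|p|\le M$ and using \eqref{eq:res}, we get
\[
\ip{S'_Mf}{S_Mh}\ge\ip{f}{h}+\sum_{|p|\le M}\ft(U'[p]f,U[p]h)-N^{-7}.
\]
By \eqref{eq:tel} and \eqref{eq:model}, replacing the arguments of $\ft$ by $f_p$ and $h_p$ changes the sum by at most $CM\varepsilon(M\varepsilon+N^{-7})=O(\varepsilon)$. Combining this with \eqref{eq:iso} and \eqref{eq:sum},
\[
\|S'_Mf-S_Mf\|\ge\ip{S'_Mf-S_Mf}{S_Mh}\ge\frac\varepsilon2B(F,H)-C\varepsilon.
\]
Lemma~\ref{lem:comm} gives $\|VE_0-E_0\|\le C\varepsilon$, so $\|VS_Mf-S_Mf\|\le C\varepsilon$ by \eqref{eq:model}. It also gives $\|Vf-\mK_\tau f\|\le C\varepsilon$. From \eqref{eq:conj} and Theorem~\ref{thm:cube} we conclude that
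\[
\|S_M\mK_\tau f-S_Mf\|\ge\varepsilon\big(cN/L^4-C\big).
\]
Since $[\tau]\le C\varepsilon$, the theorem follows for large $N$.
\end{proof}

The two bounds together give the rate of growth.

\begin{corollary}\label{cor:main}
Let $T=\min\{M+1,\log(e+R)\}$. If $T$ is finite and sufficiently large, then
\[
\frac{c\,T}{\log^6T}\le\fc(M,R)\le C\,T.
\]
In particular, $\fc(M,\infty)=M^{1-o(1)}$ and $\fc(\infty,R)=(\log R)^{1-o(1)}$, and \eqref{eq:NT} fails.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $N=2^L$ be largest with $(C_0+62)NL^2\le T$. Then $M\ge C_0NL^2$, $R\ge N^{61N}$ and $N\ge cT/\log^2T$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:sob}
For $s\ge0$, let $\|f\|_{(s)}^2=\int|\hat f(\xi)|^2\log^{2s}(e+|\xi|)\,d\xi$. An estimate
\[
\|S_\infty\mK_\tau f-S_\infty f\|\le C_s\,[\tau]\,\|f\|_{(s)}
\]
holds for all $f$ and all deformations $\tau$ if $s>1$. No such estimate holds if $s<1$.
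\end{corollary}
\begin{proof}
The estimate implies $\fc(\infty,R)\le CC_s\log^s(e+R)$. For $s<1$ this contradicts Corollary~\ref{cor:main}. Let $s>1$. For large $m$, truncate the spectrum of $f$ at the radius $R$ with $\log(e+R)=m/\log^2m$. Apply Lemma~\ref{lem:decay} with $i=\lceil4\log_2m\rceil$ to the truncated function, and nonexpansiveness to the remainder. This gives
\[
\|U_mf\|\le m^{-2}\|f\|+(m^{-1}\log^2m)^s\|f\|_{(s)}.
\]
The right side is summable in $m$, so Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}
\leavevmode\begin{enumerate}[(i)]
\item The sum over layers in Theorem~\ref{thm:upper} cannot be replaced by $(\sum_{m\le M}\|U_mf\|^r)^{1/r}$ for any $r>1$. That would give $\fc(M,\infty)\le C(M+1)^{1/r}$.
\item The deformation in Theorem~\ref{thm:lower} is smooth, so both corollaries also hold for the class of $C^1$ deformations. Its second derivatives are very large. The theorem therefore does not decide the depth dependence of bounds that involve a Hessian or a H\"older seminorm.
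\item Lemma~\ref{lem:decay} verifies hypothesis (1.7) of \cite{NT} with exponent one. None of the results requires an admissibility or analyticity condition on the wavelets.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec5}
At the Lipschitz endpoint, the sensitivity of a wavelet scattering network grows with exponent exactly one, both in the depth and in the logarithm of the bandwidth. Conjugation by the Koopman operator explains why. The Jacobian determinant acts on every scale, and for suitable signals its contributions survive the nonlinearities and accumulate. We have not determined the correct logarithmic factor, and in particular we do not know whether $\fc(M,\infty)=o(M)$. The case $s=1$ of Corollary~\ref{cor:sob} is also undecided. Since our example depends on the determinant, the rate for volume-preserving deformations is a further open question.

\end{document}
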